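# STOCHASTIC MONOTONICITY AND STEP SIZE IN THE METROPOLIS ALGORITHM

Claude

*Autonomous unpublished manuscript*

> We ask when the random walk Metropolis chain on $\mathbb R$ is stochastically monotone. If the target satisfies $(-\log\pi)''\le L$, we show that a normal candidate of variance $\sigma^2\le 2/L$ gives a monotone chain. No convexity or unimodality is needed, and the constant 2 is best possible. If the target is also unimodal, then increasing $\sigma^2$ up to $2/L$ never increases the $L^2$ rate of convergence or any autocovariance of an increasing function. For the autocovariances the constant 2 is again best possible. Both results extend to componentwise algorithms in $\mathbb R^k$ when the mixed partial derivatives of $\log\pi$ are nonnegative and the one-dimensional hypotheses hold for the full conditionals. As an application we prove that the rate for an $N(0,1)$ target and $N(x,1)$ candidates, a standard test of computable bounds, lies between 0.797 and 0.82.

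## 1. Metropolis algorithms and monotone Markov chains.

The Metropolis algorithm [11] simulates a density $\pi$ by proposing symmetric moves and rejecting some of them. Mengersen and Tweedie [10] compared computable bounds on its rate of convergence, and found them effective only when the chain is stochastically monotone. Their monotone example is a nearest-neighbour chain on the integers, and they regarded other monotone constructions as artificial. For an $N(0,1)$ target with $N(x,1)$ candidates they used the general theory of [12], which gave the bound 0.999999984.

In this paper we ask whether the ordinary algorithm on $\mathbb R$ is itself monotone. It often is, and the chain just mentioned is an example.

Throughout, except in Section 4, $\pi=e^{-U}$ is a probability density on $\mathbb R$ with $U$ continuously differentiable. A *candidate* is an even, absolutely continuous probability density $q$ which is nonincreasing on $[0,\infty)$. The Metropolis chain $\Phi=\{\Phi_n\}$ has transition law

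$$P(x,dy)=p(x,y)\,dy+r(x)\delta_x(dy),\qquad p(x,y)=q(y-x)\alpha(x,y),\tag{1}$$

where $\alpha(x,y)=\exp(-[U(y)-U(x)]^+)$ and $r(x)$ is the rejection probability. It is reversible with respect to $\pi$. We write $P_\sigma$ when $q$ is the $N(0,\sigma^2)$ density $q_\sigma$.

We use "increasing" in the weak sense. A kernel is *monotone* if it maps bounded increasing functions to increasing functions. On $\mathbb R$ this means that $P(x,(z,\infty))$ is increasing in $x$ for each $z$. It is a property of the transition law only: two copies of $\Phi$ driven by the same increments and uniform variables can cross even when $P$ is monotone.

For $L>0$, let $\mathscr M_L$ be the class of targets for which $U'(x)-Lx$ is nonincreasing. For smooth $U$ this says that $U''\le L$. Such targets satisfy

$$U(y)\le U(x)+U'(x)(y-x)+\tfrac12L(y-x)^2,\tag{2}$$

and hence

$$U(y)\ge U(x),\ y\neq x\quad\Longrightarrow\quad -U'(x)\operatorname{sgn}(y-x)\le\tfrac12L|y-x|.\tag{3}$$

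In words, a move which sets off steeply uphill in $\pi$ must be long before it can be rejected.

Our main results are Theorem 2.1, which identifies the candidates that are monotone on all of $\mathscr M_L$, and Theorem 3.1, which orders the chains $P_\sigma$ for unimodal $\pi\in\mathscr M_L$ and $\sigma^2\le2/L$. Section 4 treats componentwise algorithms, and Section 5 gives computable rates.

Monotonicity is known for the independence sampler [6] and the slice sampler [15], in orders defined by the importance weight and by the target density, respectively. We know of no such result for (1) with normal candidates. On the choice of $\sigma$, there are exact calculations at lag one [16, 7], numerical studies of the spectrum [5], and bounds on the spectral gap which lose constant factors [1, 2]. None of these proves that the rate varies monotonically with $\sigma$. Peskun's ordering [13] does not apply either, because $q_\sigma$ and $q_\tau$ cross.

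We need two preliminary results. For $x<z$ put

$$T(x,z)=\int_z^\infty\Big[-q'(y-x)+q(y-x)U'(x)\mathbb 1\{U(y)>U(x)\}\Big]\alpha(x,y)\,dy.\tag{4}$$

**LEMMA 1.1.** *If $T\ge0$ both for $\pi$ and for the reflected target $\pi(-\,\cdot)$, then $P$ is monotone. Conversely, if $P$ is monotone, then for each $z$ we have $T(x,z)\ge0$ for almost every $x<z$.*

PROOF. Fix $z$ and let $F(x)=P(x,(z,\infty))$. For each $y$ the function $p(\cdot,y)$ is locally absolutely continuous, and its derivative is almost everywhere the integrand in (4). Since $q$ and $q'$ are integrable, Fubini's theorem shows that $F$ is an indefinite integral of $T(\cdot,z)$ on $(-\infty,z)$. This gives the converse.

Under the hypothesis of the first statement, $F$ is therefore increasing on $(-\infty,z)$, and by reflection also on $(z,\infty)$. Finally, $x\mapsto p(x,\cdot)$ is continuous in $L^1$, so $F(z-)=F(z)$ and $F(z+)=F(z)+r(z)$. □

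Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\pi)$, and $\|\mu\|=\sup_A|\mu(A)|$. The *rate* $\rho(K)$ of a reversible kernel $K$ is its norm on the space $L_0^2(\pi)$ of centred functions. We shall use the following consequence of the spectral theorem:

$$\text{if }\|K^nf\|_2=O(\lambda^n)\text{ for all }f\text{ in a set with dense span in }L^2_0(\pi),\text{ then }\rho(K)\le\lambda.\tag{5}$$

Following Fill and Kahn [8], write $K\preceq K'$ if $\langle f,Kg\rangle\le\langle f,K'g\rangle$ for all bounded increasing $f,g$. The next lemma is theirs. They state it for finite spaces, so we include the proof for $\mathbb R^k$ with the coordinatewise order.

**LEMMA 1.2.** *Let all the kernels below be monotone and $\pi$-reversible. If $K_j\preceq K_j'$ for each $j$, then $K_1\cdots K_n\preceq K_1'\cdots K_n'$. If $K\preceq K'$, then $\rho(K)\le\rho(K')$, and $\|\mu K^n-\pi\|\le\|\mu K'^n-\pi\|$ for all $n$ whenever $d\mu/d\pi$ is bounded and increasing.*

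PROOF. The first statement follows from

$$\langle f,(K_1'\cdots K_n'-K_1\cdots K_n)g\rangle=\sum_j\langle K_{j-1}\cdots K_1f,\,(K_j'-K_j)K_{j+1}'\cdots K_n'g\rangle.$$

For bounded, centred, increasing $f$ we then have $\|K^nf\|_2^2=\langle f,K^{2n}f\rangle\le\|K'^nf\|_2^2$, and (5) applies. With $h=d\mu/d\pi$, the set $A=\{K^nh>1\}$ has an increasing indicator, so

$$\|\mu K^n-\pi\|=\langle\mathbb 1_A,K^nh-1\rangle\le\langle\mathbb 1_A,K'^nh-1\rangle\le\|\mu K'^n-\pi\|.\qquad\square$$

## 2. Monotonicity of Metropolis algorithms.

We first show that, whatever the candidate, the normal target is the worst case in $\mathscr M_L$.

**THEOREM 2.1.** *For any candidate $q$ and any $L>0$ the following are equivalent:*

(i) *The Metropolis chain is monotone for every $\pi\in\mathscr M_L$.*

(ii) *The Metropolis chain is monotone for the $N(0,1/L)$ target.*

(iii) *For every $z>0$,*

$$L\int_z^\infty y\,e^{-Ly(y-z)/2}q(y)\,dy\le q(z).\tag{6}$$

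*For the normal candidate $q_\sigma$ these conditions hold if and only if $\sigma^2\le2/L$.*

PROOF. By scaling we may take $L=1$. Clearly (i) implies (ii). For $t,y,z>0$ put

$$U_t(y)=\tfrac12y^2-ty,\qquad w_t=\exp(-U_t^+),\qquad h_t(y)=-q'(y)-tq(y)\mathbb 1\{y>2t\},$$

and $S_t(z)=\int_z^\infty h_tw_t\,dy$. For the $N(0,1)$ target we have $T(-t,z-t)=S_t(z)$. If $z\ge2t$, integration by parts gives

$$S_t(z)=w_t(z)\Big\{q(z)-\int_z^\infty y\,q(y)\exp\Big(-(y-z)\Big(\frac{y+z}2-t\Big)\Big)dy\Big\}.\tag{7}$$

Suppose that (ii) holds. By Lemma 1.1 and continuity, $S_t(z)\ge0$ for all $t,z>0$. Taking $t=z/2$ in (7) gives (iii).

Now suppose that (iii) holds. The integral in (7) increases with $t$, so $S_t(z)\ge0$ for $z\ge2t$. Since $h_t\ge0$ on $(0,2t)$, it follows that $S_t(z)\ge0$ for all $z>0$.

Let $\pi\in\mathscr M_1$. This class is closed under reflection and translation, so by Lemma 1.1 it is enough to prove that $T(0,z)\ge0$ for $z>0$. Subtracting a constant, we take $U(0)=0$. If $U'(0)\ge0$, the integrand in (4) is nonnegative. Otherwise put $t=-U'(0)$, so that $U'\le U_t'$ and $U\le U_t$ on $(0,\infty)$. The function

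$$\chi=\exp(U_t^+-U^+)$$

equals 1 on $(0,2t]$. On $(2t,\infty)$ its logarithmic derivative is almost everywhere $U_t'-U'\mathbb 1\{U>0\}$, which is nonnegative because $U_t'>0$ there. Thus $\chi$ is increasing. Also $U(y)>0$ forces $y>2t$. Hence

$$T(0,z)\ge\int_z^\infty h_tw_t\chi\,dy=\chi(z)S_t(z)+\int_z^\infty S_t(y)\chi'(y)\,dy\ge0.$$

Fubini's theorem applies here since $w_t\chi\le1$ and $h_t$ is integrable. This proves (i).

Finally let $q=q_\sigma$. If $\sigma^2\le2$, then $-q'(y)\ge yq(y)/2$ for $y>0$. So $h_t\ge0$ for every $t$, and (7) gives (iii). On the other hand, the substitution $y=z+s/z$ shows that the ratio of the two sides of (6) tends to $(1/2+1/\sigma^2)^{-1}$ as $z\to\infty$. This exceeds 1 when $\sigma^2>2$. □

The threshold is also the one for the Euler approximation to the Langevin diffusion, whose mean map $x-\frac12\sigma^2U'(x)$ is increasing throughout $\mathscr M_L$ exactly when $\sigma^2\le2/L$.

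EXAMPLE 1 (Mixtures and heavy tails). Any location mixture of unit-variance normal densities lies in $\mathscr M_1$, since $\pi(x)e^{x^2/2}$ is log-convex. So $P_\sigma$ is monotone for $\sigma^2\le2$, however many modes the mixture has. For the $t$-distribution with $\nu$ degrees of freedom we have $U''\le(\nu+1)/\nu$, and $P_\sigma$ is monotone for $\sigma^2\le2\nu/(\nu+1)$.

A bound on $U''$ is not needed if the candidate may depend on the target.

**THEOREM 2.2.** (i) *If $|U'|\le\gamma$, then the candidate $q(z)=\frac12\gamma e^{-\gamma|z|}$ gives a monotone chain.*

(ii) *If, for some $x_0>0$, $\pi$ is increasing on $(-\infty,-x_0]$ and nonincreasing on $[x_0,\infty)$, then some everywhere positive candidate gives a monotone chain.*

PROOF. In case (i) we have $-q'=\gamma q$ on $(0,\infty)$, so the integrand in (4) is nonnegative.

In case (ii) put

$$\omega(z)=1+\max_{|x|\le x_0+z}|U'(x)|,\qquad q(z)\propto\exp\Big(-\int_0^{|z|}\omega\Big).$$

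The integrand in (4) can be negative only if $U'(x)<0$ and $U(y)>U(x)$. These inequalities force $x<x_0$ and $y>-x_0$, so that $|x|\le x_0+(y-x)$. But then $-q'(y-x)\ge|U'(x)|q(y-x)$.

In both cases the same argument applies to the reflected target. □

In particular, every continuously differentiable target which is log-concave in the tails, in the sense of [10], can be simulated by a monotone random walk Metropolis chain.

## 3. Comparison of step sizes.

Longer steps are rejected more often, so it is not clear when they help. We show that for unimodal targets they never harm, in the sense of $\preceq$, throughout the range found in Theorem 2.1.

**THEOREM 3.1.** *Suppose that $\pi\in\mathscr M_L$ is unimodal. Then*

$$P_\tau\preceq P_\sigma,\qquad 0<\sigma\le\tau\le\sqrt{2/L}.\tag{8}$$

*Consequently each of the following is a nonincreasing function of $\sigma$ on $(0,\sqrt{2/L}\,]$:*

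(i) *the stationary covariance of $f(\Phi_0)$ and $g(\Phi_n)$, for any $n$ and any increasing $f,g\in L^2(\pi)$;*

(ii) *the rate $\rho(P_\sigma)$;*

(iii) *the distance $\|\mu P_\sigma^n-\pi\|$, for any $n$ and any $\mu$ with $d\mu/d\pi$ bounded and increasing.*

*If $\pi$ is $N(0,1/L)$, the lag-one autocovariance of $\mathbb 1_{(0,\infty)}$ is strictly increasing in $\sigma$ for $\sigma\ge\sqrt{2/L}$. Thus the range in (8) cannot be enlarged.*

The proof rests on a sharp inequality for two growing lengths. Put $\psi(z)=e^{-z^2/2}$ and

$$G(s_1,s_2)=1-\psi(s_1)-\psi(s_2)+\psi(s_1+s_2).$$

This function is negative near the origin.

**LEMMA 3.2.** *Let $s_1,s_2$ be positive increasing functions on $(0,\infty)$ whose derivatives satisfy $s_i'\ge1/(s_1+s_2)$ almost everywhere. Then*

$$\int_0^\infty e^{-t}G(s_1(t),s_2(t))\,dt\ge0,\tag{9}$$

*with equality when $s_1(t)=s_2(t)=\sqrt t$.*

PROOF. In the stated case the integral is $1-\frac43+\frac13=0$. For the inequality we construct a Lyapunov function. Regard $s_1,s_2$ for the moment as positive variables, and write

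$$\psi_i=\psi(s_i),\qquad\ell=s_1+s_2,\qquad\eta=s_1s_2,\qquad m=m(\eta)=\tfrac13(2e^{\eta/2}+e^{-\eta}).$$

Then $m\ge1$, $m'\ge0$ and $G=1-\psi_1-\psi_2+\psi_1\psi_2e^{-\eta}$. Define

$$B_0=1-\psi_1-\psi_2+\psi_1\psi_2m,\qquad B_1=1-\psi_1,\qquad B_2=1-\psi_2,$$

and $B=\min(B_0,B_1,B_2)$. Since $B_0\ge(1-\psi_1)(1-\psi_2)$, we have $0\le B\le1$. Note that $B_0-B_2=\psi_1(\psi_2m-1)$. We claim that, at every point where $B_j=B$,

$$\partial_1B_j\ge0,\qquad\partial_2B_j\ge0,\qquad B_j-\frac{\partial_1B_j+\partial_2B_j}{\ell}\le G.\tag{10}$$

Suppose first that $B_0=B$. Then $\psi_2m\le1$, and so

$$\partial_1B_0=\psi_1\{s_1(1-\psi_2m)+s_2\psi_2m'\}\ge0.$$

By symmetry $\partial_2B_0\ge0$. Using $2m-m'=e^{\eta/2}+e^{-\eta}$, we find

$$G-B_0+\frac{\partial_1B_0+\partial_2B_0}{\ell}=\frac{s_1\psi_1+s_2\psi_2}{\ell}-\psi_1\psi_2e^{\eta/2}.$$

The right side is nonnegative by the weighted arithmetic–geometric mean inequality, because

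$$\psi_1^{s_1/\ell}\psi_2^{s_2/\ell}=\exp\big(-\tfrac12(s_1^2-s_1s_2+s_2^2)\big)=\psi_1\psi_2e^{\eta/2}.$$

Suppose next that $B_2=B$, so that $\psi_2\ge1/m$. The first two inequalities in (10) are clear, and the third is equivalent to

$$\frac{s_2}{\ell}\,\frac{\psi_2}{\psi_1}\ge1-\psi_2e^{-\eta}.\tag{11}$$

Put $\theta=e^{\eta/2}/m$. Then $1\le\theta\le3/2$ and $e^{-\eta}/m=3-2\theta$, so the right side of (11) is at most $2(\theta-1)$. Since $e^w\ge ew$ for all $w$,

$$\frac{\psi_2}{\psi_1}=(\psi_2e^{\eta/2})^{\ell/s_2}\ge\theta^{\ell/s_2}\ge e\,\frac{\ell}{s_2}\log\theta.$$

So the left side of (11) is at least $e\log\theta$. Now $e\log\theta\ge2(\theta-1)$ on $[1,3/2]$, by concavity and the fact that $e\log(3/2)>1$. This proves (11). The case $B_1=B$ is symmetric, and (10) is established.

Along any curve, wherever $B$ and $B_j$ are both differentiable and $B=B_j$, their derivatives agree, since $B_j-B$ has a minimum there. As $B$ is locally Lipschitz, (10) shows that $B$ is increasing in each variable. Hence $\beta(t)=B(s_1(t),s_2(t))$ is nonnegative and increasing. By (10) and the hypothesis on $s_i'$,

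$$\beta'(t)\ge\beta(t)-G(s_1(t),s_2(t))\quad\text{for almost every }t.$$

Monotonicity of $\beta$ gives $\beta(t)\ge\int_0^t\beta'$, and so $\int_0^\infty e^{-t}(\beta-\beta')\,dt\ge0$. This proves (9). □

PROOF OF THEOREM 3.1. Statements (i)–(iii) follow from (8), Theorem 2.1 and Lemma 1.2, with truncation of $f$ and $g$ in (i).

A bounded increasing function is almost everywhere a constant plus a positive mixture of indicators of half-lines $(u,\infty)$. By reversibility it is therefore enough to verify (8) for $f=\mathbb 1_{(u,\infty)}$ and $g=\mathbb 1_{(v,\infty)}$ with $u\le v$. For these, $\langle f,P_\sigma g\rangle=\pi((v,\infty))-C_\sigma(u,v)$, where

$$C_\sigma(u,v)=\int_{-\infty}^u\int_v^\infty q_\sigma(y-x)\min\{\pi(x),\pi(y)\}\,dy\,dx.$$

We show that $\partial C_\sigma/\partial\sigma\ge0$ when $\sigma^2L\le2$. By scaling it suffices to do this at $\sigma=1$ with $\pi\in\mathscr M_2$. The derivative is then a positive multiple of

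$$I=\int_{-\infty}^u\int_v^\infty\psi''(y-x)\min\{\pi(x),\pi(y)\}\,dy\,dx.$$

Write $\min\{\pi(x),\pi(y)\}=\int e^{-E}\mathbb 1\{U(x)<E,\ U(y)<E\}\,dE$, and put $E_0=\max\{U(u),U(v)\}$. By unimodality, $\{U<E\}$ is a bounded open interval or is empty. For $E\le E_0$ it cannot meet both $(-\infty,u)$ and $(v,\infty)$. For $E=E_0+t$ with $t>0$, it is an interval $(a(t),b(t))$ containing $[u,v]$. With

$$c=v-u,\qquad z_1=u-a(t),\qquad z_2=b(t)-v,$$

integration over $x$ and $y$ gives

$$I=e^{-E_0}\int_0^\infty e^{-t}\big[\psi(c)-\psi(c+z_1)-\psi(c+z_2)+\psi(c+z_1+z_2)\big]dt.\tag{12}$$

The functions $z_1,z_2$ are positive and increasing, and $U(a(t))=U(b(t))=E_0+t$. Differentiating, we have $-U'(a)z_1'=U'(b)z_2'=1$ almost everywhere. By (3) with $L=2$, both $-U'(a)$ and $U'(b)$ are at most $b-a$. Hence

$$z_i'\ge\frac1{c+z_1+z_2}\quad\text{almost everywhere}.\tag{13}$$

We now remove the gap $c$. Put $s_i=(z_i^2+2cz_i)^{1/2}$, so that $z_i\le s_i\le z_i+c$. Then $\psi(c+z_i)=\psi(c)\psi(s_i)$, and

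$$\psi(c+z_1+z_2)=\psi(c)\psi(s_1)\psi(s_2)e^{-z_1z_2}\ge\psi(c)\psi(s_1+s_2).$$

So the bracket in (12) is at least $\psi(c)G(s_1,s_2)$. Moreover, by (13),

$$s_1'\ge\frac{z_1+c}{s_1(c+z_1+z_2)}\ge\frac1{s_1+s_2},$$

where the last step is equivalent to $(z_1+c)s_2\ge s_1z_2$. The same bound holds for $s_2'$. Lemma 3.2 now gives $I\ge0$, and (8) follows.

For the final assertion take $L=1$, and let $X,Z$ be independent standard normal variables. Then

$$C_\sigma(0,0)=2\,\mathsf P(0<X<\sigma Z<2X)\ \propto\ \arctan(2/\sigma)-\arctan(1/\sigma).$$

The derivative of the last expression is $(2-\sigma^2)/\{(\sigma^2+1)(\sigma^2+4)\}$, which is negative for $\sigma^2>2$. □

Thus, for a unimodal target in $\mathscr M_L$, no variance below $2/L$ gives a better rate than $2/L$ itself. The same is true of the asymptotic variance of the sample mean of any increasing function in $L^2(\pi)$. If the chain is not geometrically ergodic, as for the $t$-distribution [10], part (ii) is empty, but parts (i) and (iii) still apply.

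## 4. Componentwise Metropolis algorithms.

Now let $\pi=e^{-U}$ be a density on $\mathbb R^k$, with $U$ twice continuously differentiable. Let $P_{i,\sigma}$ be the Metropolis update of coordinate $i$ with candidate $q_\sigma$. A *systematic scan* applies $P_{1,\sigma_1},\dots,P_{k,\sigma_k}$ in a fixed order, and a *random scan* chooses one of them with fixed probabilities. The passage from one coordinate to many is the usual one for attractive spin systems (cf. [8], Section 8).

**THEOREM 4.1.** *Suppose that $\partial_i^2U\le L_i$ for each $i$, and that $\partial_i\partial_jU\le0$ for $i\ne j$. If $\sigma_i^2\le2/L_i$ for each $i$, then both scans are monotone in the coordinatewise order.*

*Suppose also that the full conditionals of $\pi$ are unimodal. Then, within this range, increasing any $\sigma_i$ does not increase the stationary covariance of $f(\Phi_0)$ and $g(\Phi_n)$, for either scan and any bounded increasing $f,g$. Nor does it increase the rate of the random scan.*

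PROOF. Fix $i$, and write a point as $(x,w)$, where $x$ is coordinate $i$. Let $P^w$ and $\alpha_w$ be the one-dimensional kernel and acceptance probability for $U(\cdot,w)$. Each $P^w$ is monotone by Theorem 2.1, whose proof does not use the normalization of the target.

The condition on mixed derivatives makes $\alpha_w(x,y)$ increasing in $w$ for $y>x$, and nonincreasing in $w$ for $y<x$. So, for bounded increasing $h$,

$$P^wh(x)=h(x)+\int q_{\sigma_i}(y-x)\alpha_w(x,y)[h(y)-h(x)]\,dy$$

is increasing in $w$ as well as in $x$. For bounded increasing $f$ on $\mathbb R^k$, it follows that $P_{i,\sigma_i}f(x,w)=[P^wf(\cdot,w)](x)$ is increasing. Products and mixtures of monotone kernels are monotone, which proves the first statement.

For the second, apply (8) conditionally on $w$ and integrate. This gives $P_{i,\tau}\preceq P_{i,\sigma}$ for $\sigma\le\tau\le\sqrt{2/L_i}$. The relation is preserved by mixtures, and Lemma 1.2 completes the proof. □

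EXAMPLE 2 (Spatial smoothing of binomial proportions). Suppose that $y_i$ successes are observed in $n_i$ trials with log odds $x_i$, and that the prior is a Gaussian Markov random field with fixed parameters $\delta>0$ and $w_{ij}=w_{ji}\ge0$. Up to a constant,

$$U(x)=\frac\delta2\sum_ix_i^2+\frac12\sum_{i<j}w_{ij}(x_i-x_j)^2+\sum_i\big[n_i\log(1+e^{x_i})-y_ix_i\big].$$

All the hypotheses of Theorem 4.1 hold with $L_i=\delta+\sum_{j\ne i}w_{ij}+n_i/4$. The chain is monotone with $\sigma_i^2=2/L_i$, and no smaller variances give the random scan a better rate. This is so for every graph, dimension and data set.

## 5. Computable rates of convergence: monotone chains on the line.

The sharp bound of Lund and Tweedie [9], used in [10], is for monotone chains with a least state. A Metropolis chain on $\mathbb R$ has no such state, but its rate is still determined by a drift condition alone. The next result adapts the variational method of Chen and Wang [4]. What is new is that, by Section 2, it applies to the algorithm (1).

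**THEOREM 5.1.** *Suppose that the Metropolis chain (1) is monotone.*

(i) *The rate $\rho(P)$ is the infimum of those $\lambda>0$ for which there is a strictly increasing $V\in L^2(\pi)$ with $\lambda V-PV$ increasing.*

(ii) *If $\pi$ is even, $\rho(P)$ is also the infimum of those $\lambda>0$ for which there is an odd, strictly increasing $V\in L^2(\pi)$ with*

$$PV(x)\le\lambda V(x),\qquad x>0.\tag{14}$$

PROOF. Since $p(x,y)\le q(0)\pi(y)/\pi(x)$, the function $PV$ is defined everywhere for real-valued $V\in L^2(\pi)$. By truncation, $PV$ is increasing if $V$ is.

Let $\lambda>\rho(P)$. Choose $f$ bounded, centred and strictly increasing, and odd in case (ii). The series $V=\sum_{n\ge0}\lambda^{-n}P^nf$ converges absolutely in $L^2(\pi)$, and hence almost everywhere. Its terms are increasing, so it converges absolutely everywhere. Then $V$ is strictly increasing and $\lambda V-PV=\lambda f$. So $\lambda$ is admissible in both (i) and (ii).

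Conversely, let $V$ and $\lambda$ be as in (i). By induction, $\lambda^nV-P^nV$ is increasing. Let $f=h(V)$, where $h$ is bounded with Lipschitz constant 1. Then $V\pm f$ are increasing, and so

$$|P^nf(x)-P^nf(y)|\le|P^nV(x)-P^nV(y)|\le\lambda^n|V(x)-V(y)|.$$

Thus $\operatorname{Var}_\pi(P^nf)\le\lambda^{2n}\operatorname{Var}_\pi(V)$. Such $f$ have dense span, and (5) gives $\rho(P)\le\lambda$.

Finally, let $V$ and $\lambda$ be as in (ii). For odd $f$, the function $Pf$ is odd, and

$$Pf(x)=r(x)f(x)+\int_0^\infty[p(x,y)-p(x,-y)]f(y)\,dy,\qquad x>0.$$

The kernel here is nonnegative. Take $g=\mathbb 1_{(z,\infty)}$ with $z\ne0$, and put $f(x)=g(x)-g(-x)$. On $(0,\infty)$ we have $0\le f\le cV$ for some $c$, and hence $0\le P^nf\le c\lambda^nV$. Both $g$ and $f-g$ are increasing, so the increments of $P^ng$ are bounded by those of $P^nf$. Therefore $\operatorname{Var}_\pi(P^ng)\le c^2\lambda^{2n}\|V\|_2^2$, and (5) applies again. □

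Condition (14) involves neither a small set nor a minorization constant. We now apply it to the first chain in Example 3 of [10]. The best earlier upper bound that we know for its rate is Baxendale's [3], which is about 0.975.

EXAMPLE 3 (A normal target with unit normal candidates). Let $\pi=q=\phi$, the standard normal density. We shall prove that

$$0.797<\rho(P)\le0.82,\qquad\|P^n(x,\cdot)-\pi\|\le2^{-n}+1.6\,e^{x^2/4}(0.82)^n.\tag{15}$$

Write $\Psi(t)=\int_t^\infty\phi$, and

$$N(t)=\int_0^\infty\phi(z)e^{-tz}dz=e^{t^2/2}\Psi(t),\qquad R(t)=\phi(0)\int_0^\infty e^{-tz-z^2}dz=\frac{N(t/\sqrt2)}{\sqrt2}.$$

*The lower bound.* Take $f(x)=x+x^3/3$, for which $\|f\|_2^2=14/3$. By symmetry and a change to polar coordinates,

$$\begin{aligned}\langle f,f-Pf\rangle&=2\int_0^\infty\!\!\int_0^{2y}\phi(y)\phi(z)[f(y)-f(y-z)]^2\,dz\,dy\\&=\tfrac29\phi(0)^2(132\arctan2-119.488)<0.9428.\end{aligned}$$

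Hence $\rho(P)\ge\langle f,Pf\rangle/\|f\|_2^2>0.797$.

*The upper bound.* The chain is monotone by Theorem 2.1, so it suffices to verify (14) with $V(x)=\sinh x$ and $\lambda=0.82$.

First let $0<x\le1$. We have $p(x,y)=\phi(0)e^{xy-y^2}$ for $|y|\ge x$, and this expression is multiplied by $e^{-(x^2-y^2)/2}$ for $|y|<x$. A Gaussian integral gives

$$\begin{aligned}PV(x)-V(x)={}&-\frac{e^{x^2/4}}{\sqrt2}\Big(1-\frac{e^{1/4}}{2\cosh(x/2)}\Big)V(x)\\&+\phi(0)\int_{-x}^xe^{xy-y^2}\big(1-e^{-(x^2-y^2)/2}\big)[V(x)-V(y)]\,dy.\end{aligned}$$

Since $e^{x^2/4}\ge1+x^2/4$ and $1/\cosh(x/2)\le1-x^2/9$, the first term is at most

$$-(0.2531+0.1137x^2+0.0126x^4)V(x).$$

In the second term, pair $y$ with $-y$, discard the negative contribution of $V(y)$, and use $\cosh(xy)\le e^{y^2/2}$. This bounds the term by

$$2V(x)\int_0^x[\phi(y)-\phi(x)]\,dy=2V(x)\int_0^xy^2\phi(y)\,dy\le0.199x^2V(x).$$

The last step holds because $2x^{-2}\int_0^xy^2\phi(y)\,dy$ is increasing on $(0,1]$, with value $0.1987\ldots$ at 1. The two terms sum to at most $-0.18V(x)$, as required.

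Now let $x\ge1$. We first count all moves to the left as accepted, and then correct for the rejected ones:

$$\begin{aligned}PV(x)-V(x)={}&\int_0^\infty\phi(z)[V(x-z)-V(x)]\,dz\\&+\phi(0)\int_0^\infty e^{-xz-z^2}[V(x+z)-V(x)]\,dz+D(x),\end{aligned}$$

where

$$D(x)=\int_0^\infty\phi(2x+w)\big(1-e^{-xw-w^2/2}\big)[V(x)+V(x+w)]\,dw.$$

Put $d(x)=R(x-1)-R(x)$, which is decreasing and convex. Then

$$\begin{aligned}2e^{-x}[PV(x)-0.82V(x)]={}&N(1)-0.32+d(x)\\&-e^{-2x}\big[N(-1)-0.32-d(x+1)-2e^xD(x)\big].\end{aligned}\tag{16}$$

For $x\ge1$ we have $1-e^{-xw-w^2/2}\le x(1-e^{-w-w^2/2})$ and $xe^{2x-2x^2}\le1$. Therefore

$$\begin{aligned}2e^xD(x)&\le\int_0^\infty\phi(w)e^{-2w}\big(1-e^{-w-w^2/2}\big)(1+e^w)\,dw\\&=N(1)+N(2)-R(2)-R(3)<0.165.\end{aligned}$$

Also $N(1)<0.262$, $N(-1)>1.387$ and $d(x+1)\le d(2)<0.067$. So (16) is nonpositive provided that

$$d(x)\le0.058+0.83e^{-2x}.\tag{17}$$

For $x\ge2.5$ this holds because $d(2.5)<0.050$. Both sides of (17) are convex. On any interval it is thus enough to find a tangent to the right side which exceeds $d$ at both endpoints. Table 1 does this for three intervals covering $[1,2.5]$, and (14) follows.

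TABLE 1

| Interval | Point of tangency | Tangent at the endpoints, at least | $d$ at the endpoints, at most |
|---|---|---|---|
| $[1,1.5]$ | 1.5 | 0.140, 0.099 | 0.136, 0.094 |
| $[1.5,2]$ | 1.75 | 0.095, 0.070 | 0.094, 0.067 |
| $[2,2.5]$ | 2 | 0.073, 0.058 | 0.067, 0.050 |

*The total variation bound.* By symmetry take $x\ge0$. Using $1-e^{-s}\le s$ and $R(x)\ge N(2x)/2$, we have

$$r(x)=\tfrac12-R(x)+\int_0^\infty\phi(2x+w)\big(1-e^{-xw-w^2/2}\big)dw\le\tfrac12-R(x)+\tfrac12\Psi(2x)\le\tfrac12.$$

Let $\nu(dy)=p(x,y)\,dy$. Then $d\nu/d\pi\le e^{x^2/2}$, so $\|d\nu/d\pi\|_2\le e^{x^2/4}$. Decomposing at the first accepted move,

$$P^n(x,\cdot)=r(x)^n\delta_x+\sum_{j=0}^{n-1}r(x)^j\,\nu P^{n-1-j}.$$

By the Cauchy–Schwarz inequality,

$$\|P^n(x,\cdot)-\pi\|\le2^{-n}+\tfrac12e^{x^2/4}\sum_{j=0}^{n-1}2^{-j}(0.82)^{n-1-j},$$

and this gives (15).

Started from the origin, the chain is therefore within 0.01 of $\pi$ after 26 steps. The rate computed in [10] suggests about $2.9\times10^8$ steps. By Theorem 3.1, the bound $\rho(P_\sigma)\le0.82$ also holds for every $1\le\sigma\le\sqrt2$, with no further calculation.

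## 6. Value of monotonicity.

The conclusion of [10] was that computable bounds are of practical use for monotone chains. The results above show that this class includes standard random walk algorithms at useful step sizes. For the $N(0,1)$ target, the mean squared jump at $\sigma^2=2$ is about 83% of its maximum, which is attained near $\sigma=2.4$ (see [16]). Monotonicity is also the usual starting point for coupling from the past [14], although on an unbounded space that method needs a bounding process, which we have not constructed.

The results have three limitations. First, the sharpness in Theorem 3.1 concerns the relation $\preceq$; the rate itself may continue to improve beyond $\sigma^2=2/L$. Second, unimodality is used in that theorem to make the level sets of $\pi$ intervals, and we do not know whether (8) holds throughout $\mathscr M_L$. Third, in $\mathbb R^k$ we have treated only updates of one coordinate at a time, and only under the sign condition of Theorem 4.1.
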